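# THE PARALLEL COMPLEXITY OF GENERALIZED ABSOLUTE VALUE EQUATIONS AND THE LIMITS OF RELAXED NEWTON ITERATIVE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relaxation matrices are added to the generalized Newton method in order to accelerate it. We study how much acceleration is possible for the generalized absolute value equations $Ax+B|x|=b$ with $A$ nonsingular and $\sigma_{\max}(B)\le(1-1/H)\sigma_{\min}(A)$, where the Picard iteration halves the error in $H$ steps. We prove that every Boolean circuit of size $s$ and depth $d$ can be evaluated by halving the error in one such equation, with $H=d\,\mathrm{polylog}(s)$ and dimension quasi-polynomial in $s$. Consequently, for circuits of quasi-polynomial size and up to polylogarithmic factors, the error can be halved in depth $H^\tau$, $\tau<1$, if and only if every circuit of depth $d$ can be compressed to depth $d^\tau$. Unless this universal speedup exists, no exact or inexact relaxed Newton method whose steps take polylogarithmic parallel time and quasi-polynomial work has an iteration bound that improves the Picard exponent and is polylogarithmic in the input length. The same equivalence holds for symmetric positive definite linear complementarity problems, with $H$ the square root of the condition number.

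**Key words:** *generalized absolute value equations, relaxed generalized Newton method, Picard iteration, condition number, parallel complexity*

**Mathematics Subject Classification:** *65H10, 65Y20, 68Q17, 90C33*

## 1 Introduction

This paper concerns the generalized absolute value equations (GAVE)

$$F(x):=Ax+B|x|-b=0, \tag{1.1}$$

with data $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and with the absolute value taken entrywise [27]. The choice $B=-I$ gives the absolute value equations (AVE)

$$Ax-|x|=b. \tag{1.2}$$

Both are closely tied to the linear complementarity problem (LCP)

$$z\ge0,\qquad Mz+q\ge0,\qquad z^\top(Mz+q)=0, \tag{1.3}$$

and through it to linear and quadratic programming; see [23] and the survey [16]. We work under a standard condition for unique solvability.

**Lemma 1.1** ([31]). *The GAVE* (1.1) *has exactly one solution $x^*$ for each $b$ whenever $\sigma_{\max}(B)<\sigma_{\min}(A)$.*

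We measure the margin in this condition by a positive integer $H$ such that

$$\sigma_{\max}(B)\le(1-1/H)\,\sigma_{\min}(A),\qquad \sigma_{\min}(A)>0. \tag{1.4}$$

The Picard iteration $x^{k+1}=A^{-1}(b-B|x^k|)$ [28] then halves the error in $H$ steps, in every dimension.

Many methods have been designed to do better. Mangasarian [22] introduced the generalized Newton method, Bello Cruz, Ferreira and Prudente [4] allowed inexact steps, and modified and relaxed versions appear in [8, 19]. Yu, Zhang and Yuan [32] studied the relaxed generalized Newton (RGN) iteration

$$x^{k+1}=[A+\Omega+BD(x^k)]^{-1}(\Omega x^k+b),\qquad D(x)=\mathbf{diag}(\mathbf{sign}(x)), \tag{1.5}$$

and its inexact form. Their positive semi-definite matrix $\Omega$ is meant to improve the conditioning of the linear systems and the speed of convergence, and it is tuned by experiment. Their convergence theorem for (1.5) assumes $\|A^{-1}\|(2\|\Omega\|+3\|B\|)<1$, in which case one may take $H=2$. This leaves open how much a relaxation matrix can gain when $H$ is large.

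If semi-definiteness is not imposed, a perfect relaxation matrix always exists. Choose a diagonal $\Theta$ with $\|\Theta\|\le1$ and $|x^0|-|x^*|=\Theta(x^0-x^*)$. Then $\Omega=B(\Theta-D(x^0))$ gives $x^1=x^*$. The question is therefore whether good relaxation matrices can be computed cheaply, for instance by a few further linear solves. Linear systems can be solved in polylogarithmic parallel time whatever their condition number [5, 11], so this is a question about the parallel complexity of (1.1).

Earlier results do not settle it. The finite termination bounds in [9, 14, 26] concern other classes of matrices and grow with $n$. Interior point methods need $O(\sqrt n)$ steps per digit for monotone LCPs [18]; see [21, 30] for recent work. Oracle lower bounds such as [2, 24, 25] rely on hiding the problem from the algorithm, whereas an RGN method knows $A$ and $B$. Linear programming is P-complete [12], and there are hardness results for its approximation [17, 29], but these do not relate a Euclidean condition number linearly to the depth of a computation.

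We prove that every Boolean circuit of size $s$ and depth $d$ can be evaluated by halving the error in an AVE of dimension $2^{\mathrm{polylog}(s)}$ with $H=d\,\mathrm{polylog}(s)$ (Theorem 4.1). The matrix $A$ has at most two nonzero entries in each row and column, has condition number $1+O(1/H)$, and does not depend on the input of the circuit. Thus the Picard bound is matched up to polylogarithmic factors.

It follows that, for circuits of quasi-polynomial size and up to polylogarithmic factors, lowering the exponent of $H$ in the parallel time is *equivalent* to a polynomial speedup of all circuits (Theorem 4.3). The same is true of the factor $\sqrt{\mathrm{cond}(M)}$ for (1.3) with $M$ symmetric positive definite, which is the problem of minimizing a strictly convex quadratic over the nonnegative orthant. These equivalences are unconditional. The resulting lower bound for RGN methods (Corollary 4.5) assumes that no such universal speedup exists.

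The proof borrows several ideas. The algebraic encoding of a circuit comes from the sum-check protocol [20] and its use by Goldwasser, Kalai and Rothblum [13]. Our graph vectors are the fingerprints of [7]. Networks of norm-preserving linear maps and comparators appear in [1]. Storing a computation in a discounted cyclic system follows Harrow, Hassidim and Lloyd [15], who proved an analogous result for quantum linear solvers. Reductions that preserve polynomial speedups were studied in [10]. The new step is to carry out the encoded computation by orthogonal maps and absolute values alone, with almost no loss of signal and only polylogarithmic overhead in depth.

Section 2 describes the methods and the cost model. Section 3 constructs the simulation of circuits, and Section 4 proves the main results. Section 5 concludes.

We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\sigma_{\min},\sigma_{\max}$ are the extreme singular values. We write $x_\pm=(|x|\pm x)/2$, and use $\oplus$ and $\otimes$ for direct sums and tensor products. The logarithm $\log$ has base two. For $s\ge4$, $\mathrm{polylog}(s)$ means $(\log s)^{O(1)}$, and quasi-polynomial means $2^{\mathrm{polylog}(s)}$.

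## 2 The RGN Iterative Methods and Their Parallel Cost

A *circuit* is a Boolean circuit whose gates have at most two inputs. Its size counts the inputs and gates, and its depth measures parallel time. No uniformity is assumed. We use the standard fact that the following operations on rational numbers have circuits of polynomial size and polylogarithmic depth in the input length: iterated sums and products, division, rounding, comparison, and the solution of nonsingular linear systems [5, 11].

We consider two problems.

* **Problem G.** Given $A,B,b,x^0$ satisfying (1.4), find $x$ with $\|x-x^*\|\le\frac12\|x^0-x^*\|$.
* **Problem S.** Given $q,z^0$ and a symmetric $M$ with eigenvalues in $[1/H,H]$, find $z$ with $\|z-z^*\|\le\frac12\|z^0-z^*\|$, where $z^*$ solves (1.3).

After scaling, any symmetric positive definite $M$ fits Problem S with $H=O(\sqrt{\mathrm{cond}(M)})$.

The data have *word length* $\beta$, meaning that all entries are multiples of $2^{-\beta}$ of modulus at most $2^\beta$. Put $\Lambda=\log(4nH\beta)$. A *solver* is a family of circuits, one for each $(n,H,\beta)$, that maps the data to a rational answer. It has *exponent* $\tau$ if its depth is at most $H^\tau\Lambda^{O(1)}$ and its size is at most $2^{\Lambda^{O(1)}}$.

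**Algorithm 2.1.** (**The RGN iterative method with variable relaxation**) Given $x^0$ and a number of steps $k_*=k_*(A,B,H,\beta)$, do the following for $k=0,\dots,k_*-1$. Choose a matrix $\Omega_k$ such that $A+\Omega_k+BD(x^k)$ is invertible, choose a vector $r^k$, and solve

$$[A+\Omega_k+BD(x^k)]x^{k+1}=\Omega_kx^k+b+r^k. \tag{2.1}$$

Return $x^{k_*}$.

The vector $r^k$ accounts for inexact solves and rounding. With $r^k=0$, the choice $\Omega_k=\Omega$ gives (1.5), and $\Omega_k=-BD(x^k)$ gives the Picard iteration.

We call Algorithm 2.1 *admissible* if two conditions hold. First, the iterates are rational vectors with $2^{\Lambda^{O(1)}}$ bits. Second, $(\Omega_k,r^k)$ is computed from $b,x^0,\dots,x^k$ by a circuit of depth $\Lambda^{O(1)}$ and size $2^{\Lambda^{O(1)}}$. This circuit may depend on $A$, $B$ and $k$ in any way. Thus $\Omega_k$ may be dense and indefinite, may be tuned to $(A,B)$ in advance at unlimited cost, and may be adapted to the iterates by auxiliary linear solves.

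The upper bound against which we compare is the following.

**Theorem 2.2.** *Problems G and S have solvers of depth $H\Lambda^{O(1)}$ and of size polynomial in $nH\beta$.*

*Proof.* Assume only that $A$ is nonsingular and $\|A^{-1}B\|\le1-1/H$. If each Picard step is rounded with error at most $\eta$, then

$$\|x^k-x^*\|\le e^{-k/H}\|x^0-x^*\|+H\eta .$$

The solution satisfies the nonsingular system $[A+BD(x^*)]x^*=b$, so its entries are fractions with $(n\beta)^{O(1)}$ bits. Hence either $x^0=x^*$, which is detected by evaluating $F(x^0)$, or $\big|\log\|x^0-x^*\|\big|$ is polynomially bounded. Therefore $O(H\log(2H))$ steps, on numbers of polynomial length, reduce the error by the factor $1/(2H)$. Each step has polynomial size and depth $\Lambda^{O(1)}$. This settles Problem G.

For Problem S use the modulus transformation [3, 23], with $A=M+I$, $B=I-M$ and $b=q$. Then

$$\|A^{-1}B\|\le\frac{H-1}{H+1}\le1-\frac1H,\qquad x^*=\tfrac12[(M-I)z^*+q],\qquad z^*=|x^*|-x^*.$$

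Start from $x^0=\frac12[(M-I)z^0+q]$, so that $\|x^0-x^*\|\le\frac H2\|z^0-z^*\|$. Compute $x$ as above and return $z=|x|-x$. Then $\|z-z^*\|\le2\|x-x^*\|\le\frac12\|z^0-z^*\|$. □

## 3 Absolute Value Networks

In this section we simulate circuits by maps that never increase Euclidean distances. A gate-by-gate simulation would lose a constant factor at every level, because copying a wire increases distances. We instead represent the whole state of the circuit by one unit vector, in such a way that different states are almost orthogonal.

For an index set $E$, let $|x|_E$ be obtained from $x$ by taking absolute values of the entries in $E$ only.

**Definition 3.1.** A *layer* is a map $x\mapsto Q|x|_E$ on $\mathbb R^N$, where $Q$ is orthogonal and has at most two nonzero entries in each row and column. A *network* of width $N$ and depth $L$ is a composition of $L$ layers.

Let $\xi_w$ and $\chi_w$ be unit vectors indexed by a parameter $w$, and let $0<\alpha\le1$. We write $\xi_w\xrightarrow{\alpha}\chi_w$, and speak of a *conversion of amplitude $\alpha$*, if one network, independent of $w$, maps

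$$\xi_w\oplus0\quad\text{to}\quad\alpha\chi_w\oplus\sqrt{1-\alpha^2}\oplus0\qquad\text{for every }w .$$

Here $\sqrt{1-\alpha^2}$ occupies one coordinate, and each $0$ is a block of zeros.

Networks preserve norms and are positively homogeneous. Networks on disjoint sets of coordinates can run simultaneously. Permutations are layers, and we do not mention zero blocks when no confusion can arise. Three further observations will be used.

1. Conversions of amplitudes $\alpha$ and $\alpha'$ compose to one of amplitude $\alpha\alpha'$. Apply the second network to the block $\alpha\chi_w$, and merge the two scalar coordinates by a fixed plane rotation. Depths and widths add, up to a constant.
2. A binary tree of plane rotations takes any fixed unit vector of $\mathbb R^k$, $k\ge2$, to a coordinate vector in depth $O(\log k)$. The inverse map has the same depth.
3. Let $u,e\in\mathbb R^k$ be orthonormal. The *comparator* $(u,e)$ replaces the components $(\mu,\nu)$ along $(u,e)$ by $(\min\{\mu,\nu\},\max\{\mu,\nu\})$ and fixes the orthogonal complement. It takes the absolute value of the component along $(e-u)/\sqrt2$. By the second observation, it is a network of depth $O(\log k)$. For two coordinate vectors the depth is constant.

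For a function $f:R\to Y$ between finite sets, define its *graph vector*

$$[f]=|R|^{-1/2}\sum_{r\in R}e_{(r,f(r))}\in\mathbb R^{R\times Y}.$$

It is a nonnegative unit vector, and $[f]^\top[f']$ is the fraction of points at which $f$ and $f'$ agree. The product $[f]\otimes[g]$ is the graph vector of $(r,r')\mapsto(f(r),g(r'))$.

In the next three lemmas, $\Delta\ge2$ bounds the dimensions of all graph vectors in the statement.

**Lemma 3.2.** *Let $f_w:R\to Y$. The following conversions have depth $O(\log\Delta)$ and width $O(\Delta)$.*

(a) *If $g_w(r,r')=f_w(r)$ on $R\times R'$, then $[f_w]\xrightarrow{1}[g_w]$ and $[g_w]\xrightarrow{1}[f_w]$.*

(b) *If $g_w(r)=\varphi(r,f_w(r))$ for a fixed $\varphi:R\times Y\to Z$, then $[f_w]\xrightarrow{1}[g_w]$.*

(c) *For any $g_w:R'\to Z$, we have $[f_w]\otimes[g_w]\xrightarrow{1}[f_w]$ and $[g_w]\xrightarrow{1}1\in\mathbb R$.*

*Proof.* In (a), $[g_w]$ is the tensor product of $[f_w]$ with the normalized all-ones vector of $\mathbb R^{R'}$. Apply the second observation for each coordinate of $[f_w]$.

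For (b), fix $(r,\zeta)\in R\times Z$ and consider the coordinates $(r,y)$ with $\varphi(r,y)=\zeta$. At most one of them is nonzero, and that one is positive. A binary tree of coordinate comparators moves their maximum to a fixed coordinate and leaves zeros in the others. Label that coordinate $(r,\zeta)$, using a new zero coordinate if the group is empty. The groups are disjoint, so all trees run simultaneously.

For (c), discard the value of $g_w$ by (b), and then its variable by (a). □

The next lemma recovers a polynomial from its graph. Let $\mathbb F$ be the field with $p$ elements, where $p$ is an odd prime. Let $\mathcal P$ be the set of maps $\mathbb F\to\mathbb F^2$ whose two components are polynomials of degree at most two. Thus $|\mathcal P|=p^6$. Put

$$\delta=\frac2p,\qquad\alpha_0=\frac{1-\delta}{1+\delta}\ge1-\frac4p .$$

**Lemma 3.3.** *Let $f_w:R\to Y$, and let $\pi_{w,r}\in\mathcal P$ for $r\in R$. Define $g_w:R\times\mathbb F\to Y\times\mathbb F^2$ and $\hat g_w:R\to Y\times\mathcal P$ by*

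$$g_w(r,t)=\big(f_w(r),\pi_{w,r}(t)\big),\qquad\hat g_w(r)=\big(f_w(r),\pi_{w,r}\big).$$

*Then $[g_w]\xrightarrow{\alpha_0}[\hat g_w]$, with depth $O(p^6\log\Delta)$ and width $O(\Delta)$.*

*Proof.* For $\pi\in\mathcal P$ define the unit vectors

$$\psi_\pi^\pm=\frac{[\pi]\oplus(\pm\sqrt\delta)}{\sqrt{1+\delta}} .$$

Distinct $\pi,\pi'\in\mathcal P$ agree at no more than two points, so $0\le[\pi]^\top[\pi']\le\delta$. Consequently

$$(\psi_\pi^+)^\top\psi_\pi^-=\alpha_0,\qquad(\psi_\pi^+)^\top\psi_{\pi'}^-\le0,\qquad(\psi_\pi^-)^\top\psi_{\pi'}^-\ge0\qquad(\pi'\ne\pi). \tag{3.1}$$

Simultaneous plane rotations take $[g_w]\oplus0$ to $([g_w]\oplus\sqrt\delta\,[g_w])/\sqrt{1+\delta}$. Applying Lemma 3.2(b) and (a) to the second summand gives

$$\frac{[g_w]\oplus\sqrt\delta\,[f_w]}{\sqrt{1+\delta}} .$$

Group the coordinates into blocks according to $(r,y)\in R\times Y$. The block $(r,y)$ equals $|R|^{-1/2}\psi^+_{\pi_{w,r}}$ if $y=f_w(r)$, and is zero otherwise.

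Append to each block a zero coordinate $e_{\pi'}$ for every $\pi'\in\mathcal P$. In each block, apply the $p^6$ comparators $(\psi^-_{\pi'},e_{\pi'})$ one after another, in a fixed order. Zero blocks stay zero. By homogeneity it remains to follow the vector $\psi^+_\pi$.

By (3.1), each comparator that precedes the one for $\pi$ sees components $(\mu,0)$ with $\mu\le0$, and changes nothing. The comparator for $\pi$ sees $(\alpha_0,0)$ and produces

$$\psi_\pi^+-\alpha_0\psi_\pi^-+\alpha_0e_\pi .$$

By (3.1) again, this vector has a nonpositive component along every $\psi^-_{\pi'}$ with $\pi'\ne\pi$. Hence the remaining comparators change nothing either.

Now $\psi_\pi^+-\alpha_0\psi_\pi^-=\lambda_1[\pi]\oplus\lambda_2$, where

$$\lambda_1=\frac{1-\alpha_0}{\sqrt{1+\delta}}\ge0,\qquad\lambda_2=\frac{(1+\alpha_0)\sqrt\delta}{\sqrt{1+\delta}}\ge0,\qquad\lambda_1^2+\lambda_2^2=1-\alpha_0^2 .$$

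Reassembling the blocks therefore gives $\alpha_0[\hat g_w]\oplus\lambda_1[g_w]\oplus\lambda_2[f_w]$. Lemma 3.2(c) turns the last two summands into the scalars $\lambda_1$ and $\lambda_2$, and a plane rotation merges them. □

The loss in Lemma 3.3 is of order $1/p$, while its depth is a power of $p$. Making the loss negligible by taking $p$ large would thus cost too much depth. We keep $p$ small and reduce the loss by using several copies of the input.

**Lemma 3.4.** *Let $\xi_w,\chi_w$ be graph vectors, and suppose that $\xi_w\xrightarrow{\alpha}\chi_w$ with depth $L$ and width $N$. Then, for every $k\ge1$,*

$$\xi_w^{\otimes k}\xrightarrow{\alpha_k}\chi_w,\qquad\alpha_k^2=1-(1-\alpha^2)^k,$$

*with depth $O(k(L+\log\Delta))$ and width $O(kN\Delta)$.*

*Proof.* We use induction, the case $k=1$ being the hypothesis. Let $\zeta_w=\xi_w^{\otimes(k-1)}$. The vector $\xi_w\otimes\zeta_w$ is the direct sum of the vectors $(\zeta_w)_i\,\xi_w$, and all coefficients $(\zeta_w)_i$ are nonnegative. Apply the given network to every summand simultaneously. By positive homogeneity the result is

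$$\alpha\,(\chi_w\otimes\zeta_w)\ \oplus\ \sqrt{1-\alpha^2}\,\zeta_w .$$

Apply Lemma 3.2(c) to the first part and the induction hypothesis to the second. This gives

$$\alpha\chi_w\ \oplus\ \sqrt{1-\alpha^2}\,\alpha_{k-1}\chi_w\ \oplus\ (1-\alpha^2)^{k/2}.$$

Since $\alpha^2+(1-\alpha^2)\alpha_{k-1}^2=\alpha_k^2$, simultaneous plane rotations merge the first two summands into $\alpha_k\chi_w$. The dimension of $\chi_w\otimes\zeta_w$ is at most $\min\{N\Delta,\Delta^2\}$. Hence the induction step adds $O(L+\log\Delta)$ to the depth and $O(N\Delta)$ to the width. □

We can now prove the simulation theorem. Let $e_0,e_1$ be the coordinate vectors of $\mathbb R^{\{0,1\}}$.

**Theorem 3.5.** *Let $C$ be a circuit with one output, size at most $s$ and depth $d$, where $s\ge4$ and $d\ge1$. There are unit vectors $\xi_w$, indexed by the inputs $w$ of $C$, such that*

$$\xi_w\xrightarrow{\alpha}e_{C(w)},\qquad\alpha\ge0.99,$$

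*with depth $O(d\log^{18}s)$ and width $2^{O(\log^3s)}$. Each entry of $\xi_w$ equals zero or one fixed number. Which of these holds is decided from $w$ by a circuit of depth $\mathrm{polylog}(s)$ and size $s^{O(1)}$.*

*Proof.* Put $m=\lceil\log s\rceil$ and $K=\lceil\log(100(d+1))\rceil$. Choose a prime $p$ with

$$16(K+2)m\le p\le32(K+2)m .$$

Then

$$\alpha_0^{(K+2)m}\ge1-4(K+2)m/p\ge3/4. \tag{3.2}$$

For a function $v$ on a Boolean cube, let $\tilde v$ be its multilinear extension over $\mathbb F$, the unique polynomial of degree at most one in each variable that agrees with $v$ on the cube.

*Step 1: the state of the circuit.* Label the nodes of $C$ by elements of $\{0,1\}^m$, giving the output the label $0$. Let $v^0:\{0,1\}^m\to\{0,1\}$ equal $w$ on the inputs and zero elsewhere. Obtain $v^{j+1}$ from $v^j$ by letting each gate act on the current values of its predecessors. Inputs and unused labels act as identity gates that read themselves, and gates with fewer than two predecessors receive dummy ones. Then $v^d(0)=C(w)$.

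Define $W:\{0,1\}^{3m+2}\to\{0,1\}$ as follows. If $a,a'$ are the first and second predecessors of $r$, then $W(r,a,a',\sigma,\sigma')$ is the output of gate $r$ on the bits $\sigma,\sigma'$. Otherwise it is zero. Set

$$G_j(r,a,a')=\tilde W\big(r,a,a',\tilde v^j(a),\tilde v^j(a')\big),\qquad r,a,a'\in\mathbb F^m .$$

This polynomial has degree at most two in each coordinate of $a$ and $a'$. Moreover,

$$\tilde v^{j+1}(r)=\sum_{a,a'\in\{0,1\}^m}G_j(r,a,a')\qquad(r\in\mathbb F^m), \tag{3.3}$$

because both sides are multilinear in $r$ and agree on $\{0,1\}^m$. Note that $\tilde W$ does not depend on $w$.

By a *move* we mean one application of Lemma 3.3 to a variable $t$, followed by Lemma 3.2(a) and (b). A move applies when $t$ affects at most two entries of the function value, each through a polynomial of degree at most two. It removes $t$, may introduce new variables, and replaces these entries by any fixed function of the polynomials and the variables. All other entries play the role of $f_w$ and are retained. Each move has amplitude $\alpha_0$.

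*Step 2: copying.* Let $v$ be one of the $v^j$. For $0\le i\le m$, consider the function

$$c_i=\big(\tilde v(a_1,\dots,a_i,t_{i+1},\dots,t_m),\ \tilde v(a_1',\dots,a_i',t_{i+1},\dots,t_m)\big)$$

of the $m+i$ variables shown. Lemma 3.2(b) converts $[\tilde v]$ to $[c_0]$. Both entries of $c_{i-1}$ are affine in $t_i$. One move evaluates the first at a new variable $a_i$ and the second at a new variable $a_i'$, and so converts $[c_{i-1}]$ to $[c_i]$.

Since $[c_m]=[\tilde v]\otimes[\tilde v]$, a copy costs $m$ moves. The same moves work in the presence of other tensor factors that are graph vectors, because their values do not depend on the $t_i$.

*Step 3: one update.* Copy $[\tilde v^j]$ once. Introduce the variable $r$ by Lemma 3.2(a), and apply $\tilde W$ by Lemma 3.2(b). This gives $[G_j]$.

Now treat the $2m$ coordinates of $(a,a')$ in turn. For each of them, one move replaces the current polynomial $\pi(t)$ by $\pi(0)+\pi(1)$. These summations do not raise the degree in the other coordinates. By (3.3), the result is $[\tilde v^{j+1}]$.

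Finally, copy $K-1$ times. We have used $m+2m+(K-1)m=(K+2)m$ moves. By (3.2), they convert $[\tilde v^j]$ to $[\tilde v^{j+1}]^{\otimes K}$ with amplitude at least $3/4$. Since $1-(3/4)^2<1/2$, Lemma 3.4 gives

$$[\tilde v^j]^{\otimes K}\xrightarrow{\alpha'}[\tilde v^{j+1}]^{\otimes K},\qquad\alpha'\ge1-2^{-K}. \tag{3.4}$$

*Step 4: the output.* Use $m$ moves to substitute zero for each variable of $\tilde v^d$. Together with Lemma 3.2(b), this converts $[\tilde v^d]$ to $e_{C(w)}$ with amplitude at least $3/4$. Here $e_{C(w)}$ is the graph vector of a function on a one-point set. By Lemma 3.4, $[\tilde v^d]^{\otimes K}$ converts to $e_{C(w)}$ with amplitude at least $1-2^{-K}$.

Put $\xi_w=[\tilde v^0]^{\otimes K}$. Composing the $d$ conversions (3.4) with this last one gives the amplitude

$$\alpha\ge(1-2^{-K})^{d+1}\ge1-(d+1)2^{-K}\ge0.99 .$$

*Step 5: the cost.* Since $d\le s$, we have $m,K=O(\log s)$ and $p=O(\log^2s)$. All graph vectors have dimension at most $\Delta=p^{O(Km)}\le2^{O(\log^3s)}$. A move has depth $O(p^6\log\Delta)=O(\log^{15}s)$. Each update uses $O(\log^2s)$ moves, and Lemma 3.4 multiplies the depth by $O(K)$. The total depth is thus $O(d\log^{18}s)$. The total width is $O(dK^2m\Delta^2)\le2^{O(\log^3s)}$.

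The entry of $\xi_w$ with index $(r_1,y_1,\dots,r_K,y_K)$ equals $p^{-mK/2}$ if $\tilde v^0(r_i)=y_i$ for all $i$, and is zero otherwise. Each $\tilde v^0(r_i)$ is a fixed linear combination modulo $p$ of the bits of $w$. This proves the last assertion. □

## 4 Complexity Analysis

We first store the whole run of a network in the solution of one AVE.

**Theorem 4.1.** *Let $C,s,d$ be as in Theorem 3.5. There is a positive integer $T=O(d\log^{18}s)$ with the following property. Let $h\ge3$ be an integer and put $\gamma=h/(h+2)$. Then there are a dimension $n\le h^22^{O(\log^3s)}$, a matrix $A$ and vectors $x^0\ge0$ and $\ell$, all independent of $w$, and right-hand sides $b_w$, such that the data have word length $O(T+\log n)$ and the following hold.*

(a) *The singular values of $A$ lie in $[1+1/h,\,1+3/h]$. Each row and column of $A$ has at most two nonzero entries.*

(b) *Each bit of $b_w$ is computed from $w$ by a circuit of depth $\mathrm{polylog}(s)$ and size $s^{O(1)}$.*

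(c) *The solution $x^*$ of $Ax-|x|=b_w$ is positive on the support of $\ell$.*

(d) *If $\|x-x^*\|\le\frac35\gamma^T\|x^0-x^*\|$, then $\ell^\top(x-x^0)$ is positive when $C(w)=1$ and negative when $C(w)=0$.*

*In particular, for $h=12T$ the conclusion of* (d) *holds whenever $\|x-x^*\|\le\frac12\|x^0-x^*\|$.*

*Proof.* Let the network of Theorem 3.5 have depth $T$ and width $N$. Write its run as

$$y_0=\xi_w\oplus0,\qquad y_{j+1}=Q_j|y_j|_{E_j}.$$

For $j\ge T$ put $Q_j=I$ and $E_j=\emptyset$. All $y_j$ are unit vectors, and

$$y_j=\alpha e_{C(w)}\oplus\sqrt{1-\alpha^2}\oplus0\qquad(j\ge T).$$

Set

$$J=T+1+\lceil h\ln(200h)\rceil,\qquad n=JN,\qquad\lambda=\sqrt{1-\gamma^2},\qquad\eta=\gamma^T/100 .$$

Since $\gamma\le e^{-1/h}$, we have $\gamma^{J-1}\le\eta/(2h)$.

Divide the vectors of $\mathbb R^n$ into blocks of length $N$, indexed by $j=0,\dots,J-1$. Define $\bar A$ by

$$(\bar Ax)_j=\gamma^{-1}Q_j^\top x_{j+1},\qquad x_J:=x_0 .$$

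Thus $\bar A$ is $1+2/h$ times an orthogonal matrix, and it has the sparsity stated in (a). Let $E$ consist of the coordinates $E_j$ in each block $j$. Let $x^0$ equal zero on $E$ and one elsewhere.

Define $u$ by $u_j=\lambda\gamma^jy_j$, and put $\bar x=x^0+u$. Then $\|u\|\le1$, and therefore $|\bar x|=x^0+|u|_E$. By the recursion for $y_j$, all blocks of $\bar Au-|u|_E$ vanish except the last. That block equals $\gamma^{-1}\lambda y_0-\lambda\gamma^{J-1}y_{J-1}$. Hence the vector

$$\bar b_w=\bar Ax^0-x^0+(0,\dots,0,\gamma^{-1}\lambda y_0)$$

satisfies

$$\big\|\bar A\bar x-|\bar x|-\bar b_w\big\|\le\gamma^{J-1}\le\frac{\eta}{2h}. \tag{4.1}$$

Define $\bar\ell$ by $\bar\ell_j=0$ for $j<T$, and by $\bar\ell_j=\lambda\gamma^{j-T}(e_1-e_0)/\sqrt2$, padded with zeros, for $T\le j<J$. Then $\|\bar\ell\|\le1$ and

$$(2C(w)-1)\,\bar\ell^\top u=\frac\alpha{\sqrt2}\,\gamma^T\big(1-\gamma^{2(J-T)}\big)\ge0.69\,\gamma^T. \tag{4.2}$$

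Let $\beta$ be the least integer with $3n^22^{-\beta}\le\eta/(2h)$. Since $h\le n$ and $\gamma\ge3/5$, we have $\beta=O(T+\log n)$. Round the entries of $\bar A,\bar b_w,\bar\ell$ to the nearest multiples of $2^{-\beta}$, obtaining $A,b_w,\ell$. All entries have modulus below $2^\beta$, and zeros are preserved. Each of the three objects changes by at most $n2^{-\beta}\le\min\{\eta,1/h\}$ in norm. This proves (a). Every entry of $b_w$ depends on at most one entry of $\xi_w$, so Theorem 3.5 gives (b).

As $\|\bar x\|\le\sqrt n+1$, rounding changes the residual in (4.1) by at most $3n^22^{-\beta}$. Thus $\|A\bar x-|\bar x|-b_w\|\le\eta/h$. On the other hand, (a) gives

$$\big\|A(\bar x-x^*)-(|\bar x|-|x^*|)\big\|\ge\frac1h\|\bar x-x^*\| .$$

It follows that

$$\|\bar x-x^*\|\le\eta,\qquad\|x^0-x^*\|\le1.01. \tag{4.3}$$

On the support of $\ell$ the entries of $\bar x$ are at least one, so (4.3) proves (c).

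Let $x$ be as in (d). By (4.3), $\|x-\bar x\|\le0.62\,\gamma^T$, and hence $\|x-x^0\|\le2$. Therefore

$$\big|\ell^\top(x-x^0)-\bar\ell^\top u\big|\le\|x-\bar x\|+\|\ell-\bar\ell\|\,\|x-x^0\|\le0.64\,\gamma^T .$$

Comparison with (4.2) proves (d). Finally, if $h=12T$, then $\gamma^T\ge1-2T/h=5/6$, so $\frac35\gamma^T\ge\frac12$. □

The next lemma transfers these equations to symmetric problems. It adds the usual complementarity term (compare [23]) to the squared residual, with a weight that makes the sum strictly convex.

**Lemma 4.2.** *Let $h\ge1$, let the singular values of $A$ lie in $[1+1/h,2]$, and let $x^*$ solve* (1.2). *For $z=(z',z'')\in\mathbb R^{2n}$, define a symmetric matrix $M$ and a vector $q$ by*

$$z^\top Mz+2q^\top z+h\|b\|^2=h\big\|A(z'-z'')-(z'+z'')-b\big\|^2+4(z')^\top z''. \tag{4.4}$$

*Then the eigenvalues of $M$ lie in $[1/(12h),12h]$, and the solution of* (1.3) *is $z^*=(x^*_+,x^*_-)$.*

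*Proof.* Put $X=z'-z''$, $Y=z'+z''$ and $V=Y-\frac h{h+1}AX$. Then $\|X\|^2+\|Y\|^2=2\|z\|^2$, and

$$z^\top Mz=h\|AX-Y\|^2+\|Y\|^2-\|X\|^2\le(5h+1)\big(\|X\|^2+\|Y\|^2\big)\le12h\|z\|^2 .$$

Completing the square in $Y$ gives

$$z^\top Mz=\frac h{h+1}\|AX\|^2-\|X\|^2+(h+1)\|V\|^2\ge\frac1h\|X\|^2+\|V\|^2 .$$

Since $\|Y\|^2\le2\|V\|^2+8\|X\|^2$, we obtain

$$2\|z\|^2\le9\|X\|^2+2\|V\|^2\le9h\,z^\top Mz .$$

This proves the eigenvalue bounds. The function (4.4) is nonnegative for $z\ge0$ and vanishes at $(x^*_+,x^*_-)$. That point is therefore its unique minimizer on the orthant, and (1.3) is the optimality condition. □

We now come to the main result.

**Theorem 4.3.** *For each $\tau\in[0,1)$, the following statements are equivalent.*

(i) *Every circuit with one output, size at most $s$ and depth $d$, where $s\ge4$ and $d\ge1$, is equivalent to a circuit of depth $d^\tau\,\mathrm{polylog}(s)$ and size $2^{\mathrm{polylog}(s)}$.*

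(ii) *Problem G has a solver of exponent $\tau$.*

(iii) *Problem S has a solver of exponent $\tau$.*

*Statement* (i) *follows even if the solver in* (ii) *or* (iii) *may use a different circuit for each choice of the coefficient matrices. In* (ii) *it is enough to treat the case in which $B=-I$ and $A$ satisfies Theorem 4.1*(a) *with $h=H-1\ge3$.*

*Proof.* Assume (i), and apply it to each output bit of the solvers in Theorem 2.2. For these circuits, $\log s=O(\Lambda)$ and $d\le H\Lambda^{O(1)}$. We obtain solvers of exponent $\tau$, which proves (ii) and (iii).

Conversely, let $C$ have size at most $s$ and depth $d$. Apply Theorem 4.1 with $h=12T$.

Assume (ii), in the restricted form. The AVE satisfies (1.4) with $H=h+1=O(d\log^{18}s)$, and $\Lambda=O(\log^3s)$. Given $w$, compute $b_w$, apply the solver with starting point $x^0$, and test the sign of $\ell^\top(x-x^0)$. By Theorem 4.1 this computes $C(w)$. The first and last stages have depth $\mathrm{polylog}(s)$, and the solver has depth $d^\tau\mathrm{polylog}(s)$. All three have size $2^{\mathrm{polylog}(s)}$. This proves (i).

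Assume (iii). Form the LCP of Lemma 4.2 with $b=b_w$. It is an instance of Problem S with $H=12h$ and word length $O(T+\log n)$. Its matrix $M$ does not depend on $w$, and $q$ is a fixed matrix times $b_w$. Start from $z^0=(x^0,0)$. Since $x^0\ge0$ and the map $x\mapsto(x_+,x_-)$ is nonexpansive, the solver returns $z=(z',z'')$ with

$$\|z'-x^*_+\|\le\tfrac12\|z^0-z^*\|\le\tfrac12\|x^0-x^*\| .$$

Thus Theorem 4.1(d) applies to $x=z'-x^*_-$. By Theorem 4.1(c), $\ell^\top x=\ell^\top z'$. Hence the sign of $\ell^\top(z'-x^0)$ gives $C(w)$, and (i) follows as before.

In both reductions the coefficient matrices depend only on $C$. The solver may therefore depend on them. □

**Corollary 4.4.** *If Problem G or Problem S has a solver of some exponent $\tau\in[0,1)$, then statements* (i)–(iii) *hold for every exponent in $(0,1)$.*

*Proof.* Statement (i) holds for $\tau$. Apply it again to the circuit that it produces. The logarithm of the size of that circuit is $\mathrm{polylog}(s)$, so (i) holds for $\tau^2$. Repeating a fixed number of times makes the exponent arbitrarily small. Theorem 4.3 completes the proof. □

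Together with Theorem 2.2, this shows that the infimum of the attainable exponents is either one or zero. We return to the relaxed Newton methods.

**Corollary 4.5.** *Assume that statement* (i) *of Theorem 4.3 fails for at least one exponent in $(0,1)$. Then, for every $\tau\in[0,1)$, no admissible form of Algorithm 2.1 solves Problem G with $k_*\le H^\tau\Lambda^{O(1)}$ steps. This remains true for the AVE* (1.2) *with $A$ as in Theorem 4.1*(a) *and $h=H-1$.*

*Proof.* In an admissible method, the choice of $(\Omega_k,r^k)$ and the solution of (2.1) are performed by a circuit of depth $\Lambda^{O(1)}$ and size $2^{\Lambda^{O(1)}}$. Composing $k_*$ steps gives a solver of exponent $\tau$ that depends on $(A,B)$. By Theorem 4.3, statement (i) holds for $\tau$. By the proof of Corollary 4.4, it then holds for every exponent in $(0,1)$, a contradiction. □

**Remark 4.6.** If the assumption of Corollary 4.5 were false, then for every $\varepsilon>0$ each problem in P would have circuits of quasi-polynomial size and depth $O(\nu^\varepsilon)$ on inputs of length $\nu$. Cryptographic delay functions [6] rest on the belief that speedups of this kind do not exist.

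Refuting (ii) or (iii) outright would settle a major open problem. Indeed, if every problem in P had circuits of logarithmic depth, then applying this to the circuit value problem would give (i) with $\tau=0$. Hence a refutation would separate P from nonuniform $\mathrm{NC}^1$.

**Remark 4.7.** Theorem 4.1 also covers higher accuracy. Since $\gamma^T\ge e^{-2T/h}$, reducing the error by a factor $\varepsilon\le1/2$ evaluates $C$ as soon as

$$\frac h2\ln\frac3{5\varepsilon}\ge T=O(d\log^{18}s).$$

Thus the full Picard count $H\log(1/\varepsilon)$ corresponds to circuit depth, up to a polylogarithmic factor.

## 5 Concluding Remarks

Under condition (1.4), halving the error in a GAVE is equivalent to general computation of depth $H$, up to polylogarithmic factors in depth and quasi-polynomial changes in size. For symmetric positive definite LCPs the corresponding depth is $\sqrt{\mathrm{cond}(M)}$, the quantity familiar from accelerated gradient methods [25]. Unless all circuits admit a polynomial speedup, admissible relaxation matrices cannot lower the exponent of $H$ in an iteration bound that is polylogarithmic in the input length. This holds even when $A$ is sparse and almost perfectly conditioned.

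These are worst-case results, and they do not conflict with the gains observed in [32]. The hard equations have quasi-polynomial dimension. The results therefore do not restrict iteration bounds that contain a power of $n$, and they do not establish P-completeness under logarithmic-space reductions. We do not know whether the width in Theorem 3.5 can be made polynomial.

## References

[1] C. Anil, J. Lucas and R. Grosse, Sorting out Lipschitz function approximation, in: *Proc. 36th International Conference on Machine Learning*, 2019, pp. 291–301.

[2] Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.* 178 (2019) 327–360.

[3] Z.-Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, *Numer. Linear Algebra Appl.* 17 (2010) 917–933.

[4] J.Y. Bello Cruz, O.P. Ferreira and L.F. Prudente, On the global convergence of the inexact semi-smooth Newton method for absolute value equation, *Comput. Optim. Appl.* 65 (2016) 93–108.

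[5] S.J. Berkowitz, On computing the determinant in small parallel time using a small number of processors, *Inform. Process. Lett.* 18 (1984) 147–150.

[6] D. Boneh, J. Bonneau, B. Bünz and B. Fisch, Verifiable delay functions, in: *Advances in Cryptology, CRYPTO 2018*, Springer, 2018, pp. 757–788.

[7] H. Buhrman, R. Cleve, J. Watrous and R. de Wolf, Quantum fingerprinting, *Phys. Rev. Lett.* 87 (2001) 167902.

[8] Y. Cao, Q. Shi and S.-L. Zhu, A relaxed generalized Newton iteration method for generalized absolute value equations, *AIMS Math.* 6 (2021) 1258–1275.

[9] C. Chen and Y. Xia, Linear flip complexity of the Gauss–Southwell rule for absolute value equations, arXiv:2609.12763, 2026.

[10] A. Condon, A theory of strict P-completeness, *Comput. Complexity* 4 (1994) 220–241.

[11] S.A. Cook, A taxonomy of problems with fast parallel algorithms, *Inform. and Control* 64 (1985) 2–22.

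[12] D. Dobkin, R.J. Lipton and S. Reiss, Linear programming is log-space hard for P, *Inform. Process. Lett.* 8 (1979) 96–97.

[13] S. Goldwasser, Y.T. Kalai and G.N. Rothblum, Delegating computation: interactive proofs for muggles, *J. ACM* 62 (2015), Article 27.

[14] A. Griewank, J.-U. Bernt, M. Radons and T. Streubel, Solving piecewise linear systems in abs-normal form, *Linear Algebra Appl.* 471 (2015) 500–530.

[15] A.W. Harrow, A. Hassidim and S. Lloyd, Quantum algorithm for linear systems of equations, *Phys. Rev. Lett.* 103 (2009) 150502.

[16] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi and P.M. Pardalos, An overview of absolute value equations: from theory to solution methods and challenges, arXiv:2404.06319, 2024.

[17] Y.T. Kalai, R. Raz and O. Regev, On the space complexity of linear programming with preprocessing, in: *Proc. Innovations in Theoretical Computer Science*, 2016, pp. 293–300.

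[18] M. Kojima, S. Mizuno and A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Math. Program.* 44 (1989) 1–26.

[19] C.-X. Li, A modified generalized Newton method for absolute value equations, *J. Optim. Theory Appl.* 170 (2016) 1055–1059.

[20] C. Lund, L. Fortnow, H. Karloff and N. Nisan, Algebraic methods for interactive proof systems, *J. ACM* 39 (1992) 859–868.

[21] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[22] O.L. Mangasarian, A generalized Newton method for absolute value equations, *Optim. Lett.* 3 (2009) 101–108.

[23] O.L. Mangasarian and R.R. Meyer, Absolute value equations, *Linear Algebra Appl.* 419 (2006) 359–367.

[24] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10 (1994) 451–463.

[25] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

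[26] M. Radons and S.M. Rump, Convergence results for some piecewise linear solvers, arXiv:2012.02520, 2020.

[27] J. Rohn, A theorem of the alternatives for the equation $Ax+B|x|=b$, *Linear Multilinear Algebra* 52 (2004) 421–426.

[28] J. Rohn, V. Hooshyarbakhsh and R. Farhadsefat, An iterative method for solving absolute value equations and sufficient conditions for unique solvability, *Optim. Lett.* 8 (2014) 35–44.

[29] M. Serna, Approximating linear programming is log-space complete for P, *Inform. Process. Lett.* 37 (1991) 233–236.

[30] A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, arXiv:2504.20619, 2025.

[31] S.-L. Wu and C.-X. Li, A note on unique solvability of the absolute value equation, *Optim. Lett.* 14 (2020) 1957–1960.

[32] D. Yu, Y. Zhang and Y. Yuan, An inexact relaxed generalized Newton iterative method for solving generalized absolute value equations, *Pac. J. Optim.* 20 (2024) 23–44.
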